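\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\e{\varepsilon}
\def\dd{\mathsf d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Lyapunov spectra of high-dimensional linear systems\\ with stationary Wigner-type coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot M=Y^N(t)M$, where $Y^N$ is a real $N\times N$ matrix, symmetric or not, built from independent copies of a centered stationary process scaled by $N^{-1/2}$. The process has continuous paths and finite moments, and its law satisfies a smoothness condition under local perturbations of the path. Examples are fractional Ornstein--Uhlenbeck processes and, after centering, non-anticipating stationary solutions with finite moments of elliptic equations driven by fractional Brownian motion with $H>1/2$.

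We prove that the empirical spectral distribution of $\frac1{2t}\log M(t)^\intercal M(t)$ converges almost surely as $N\to\infty$, uniformly in $t\in[0,\infty]$. In particular, the distribution of the Lyapunov exponents has a limit. It depends only on the covariance function of the entries and is characterized by a self-consistent equation. It tends to a semicircle law when the entries are slowed down, and to Newman's uniform law in the white-noise scaling if the covariance is integrable with positive integral. In the non-symmetric case, the top exponent converges in probability to a limit given by a one-dimensional Schr\"odinger operator.
\end{abstract}

\tableofcontents

\section{Introduction}

High-dimensional limits of matrix processes driven by fractional Brownian motion $B^H$ were first obtained for Gaussian entries \cite{PPP,JPP}. Song, Yao and Yuan \cite{SYY} took the entries to be independent solutions of
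\begin{equation}\label{SDE}
dX_t=\sigma(X_t)\circ dB^H_t+b(X_t)\,dt,\qquad H\in(1/2,1),
\end{equation}
and proved that the empirical spectral measures converge almost surely, uniformly on bounded time intervals. The limit at time $t$ is the semicircle law with variance $\mathrm{Var}\,X_t$. It is determined by a single time, so it does not see the memory that distinguishes fractional noise from white noise.

A spectral quantity that does see the memory is the Lyapunov spectrum of the linear system generated by the matrix process. The question whether Lyapunov exponents have a limiting distribution in high dimension goes back to Ruelle \cite{Rue}. Newman \cite{New} computed the limit for rotation-invariant models that are independent in time; for white noise it is a uniform law. Isopi and Newman \cite{IN} treated products of independent matrices with i.i.d.\ entries of bounded density, and Hanin and Jiang \cite{HJ} let the dimension and the number of factors grow at any relative rate. The free counterpart is in \cite{Kar}. These results rest on independence in time.

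For correlated coefficients, mean-field theory predicts the top exponent \cite{SCS,FGMSA}. Two recent preprints \cite{Cla,WD} study the full spectrum of a different model, the random neural network with a frozen coupling matrix. To our knowledge, no limit theorem was available for the Lyapunov spectrum of a Wigner-type process, even with Ornstein--Uhlenbeck entries. We prove one here.

To describe the model, let $(X_t)_{t\in\bR}$ be a centered stationary process with covariance
\[
R(t)=\bE[X_0X_t]=\int e^{i\omega t}\nu(d\omega),
\]
and let $X_{ij}$ be independent copies of $X$. We treat two ensembles, labelled by $\varrho\in\{0,1\}$:
\begin{equation}\label{entries}
\begin{aligned}
\varrho=1:&\quad Y^N_{ij}=Y^N_{ji}=N^{-1/2}X_{ij}\ \ (i<j),\qquad Y^N_{ii}=\sqrt2\,N^{-1/2}X_{ii};\\
\varrho=0:&\quad Y^N_{ij}=N^{-1/2}X_{ij}\ \ (1\le i,j\le N).
\end{aligned}
\end{equation}
The first is the Wigner-type matrix of \cite{SYY}. Let
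\begin{equation}\label{system}
\partial_tM(t,s)=Y^N(t)M(t,s),\qquad M(s,s)=I,
\end{equation}
let $s_1(t)\ge\dots\ge s_N(t)$ be the singular values of $M(t,0)$, and put
\begin{equation}\label{LN}
L_N(t)=\frac1N\sum_{i=1}^N\delta_{t^{-1}\log s_i(t)} .
\end{equation}
As $t\to0$, $L_N(t)$ tends to the empirical spectral measure $L_N(0)$ of the symmetric part of $Y^N(0)$. By the subadditive ergodic theorem \cite{Kin}, the Lyapunov exponents $\gamma_i^N=\lim_{t\to\infty}t^{-1}\log s_i(t)$ exist almost surely. We denote their empirical measure by $L_N(\infty)$. Thus $L_N$ is a random element of $C([0,\infty],\mathbf P(\bR))$, and we look for its limit in that space. The difficulty lies at $t=\infty$: Lyapunov exponents are only semicontinuous in the coefficients, so convergence on bounded intervals yields only an inequality. The paper is organized as follows.

In Section \ref{sec:trans}, we state the two hypotheses on $X$: finite moments (H1), and smoothness of the law under a local perturbation of the path (H2). We verify them for a class of Gaussian processes and for stationary solutions of \eqref{SDE} with elliptic $\sigma$. We then show that a subspace determined by the past and a subspace determined by the future are transversal, up to a power of $N$ (Theorem \ref{thm:trans}). This estimate takes the place of independence in time.

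In Section \ref{sec:limit}, we prove the main result, Theorem \ref{thm:main}: under (H1) and (H2), $L_N$ converges almost surely in $C([0,\infty],\mathbf P(\bR))$ to a curve $(\mu_t)$ that depends only on $R$ and $\varrho$. The proof covers three ranges of time. Comparison with free probability reaches $t=c\log N$ for a small $c$. The non-positive curvature of the cone of positive matrices extends this to $t=K\log N$ for every $K$. Transversality then allows blocks of length $K\log N$ to be multiplied with an error $O(1/K)$ in the exponents.

In Section \ref{sec:formula}, we express $\mu_\infty$ through a self-consistent equation involving $\nu$ (Theorem \ref{thm:formula}).

In Section \ref{sec:prop}, we derive from this equation the semicircle law for slow entries and, if $R$ is integrable with positive integral, the uniform law for fast entries (Theorem \ref{thm:cross}). For $\varrho=0$ we also find the limit of the top exponent (Theorem \ref{thm:top}).

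The known results that we use on matrices and stationary processes are collected in Appendix \ref{sec:app}.

\section{Transversality for the solution to the system \eqref{system}}\label{sec:trans}

We write $\tr$ for the normalized trace, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $s_{\min}$ for the least singular value, and $|A|=(A^*A)^{1/2}$. The index $N$ is often omitted. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$.

\subsection{Hypotheses on the entries}

\begin{itemize}
\item[(H1)] $X$ is stationary and centered, has continuous paths, and $\bE|X_0|^p<\infty$ for all $p$.
\item[(H2)] $X_t=F(Z_t)$, where $F'$ is Lipschitz and $0<\inf F'\le\sup F'<\infty$. For each $\delta\in(0,1]$ there are constants $C,\theta>0$ and a continuous $\phi\ge0$, supported in $[0,\delta]$ with $\int\phi=1$, such that the laws of $Z+\e\phi$ and $Z$ on $C(\bR)$ are within $C|\e|^\theta$ in total variation for all $\e\in\bR$.
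\end{itemize}

Represent $B^H$ by the Mandelbrot--Van Ness formula
\[
B^H_t=c_H\int\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,d\mathsf W_s .
\]
A solution of \eqref{SDE} on $\bR$ is called \emph{non-anticipating} if, for each $t$, the increments of the Wiener process $\mathsf W$ after $t$ are independent of the $\sigma$-field $\mathcal F_t$ generated by $X$ and the increments of $\mathsf W$ up to $t$.

\begin{proposition}\label{prop:ex}
Hypotheses (H1) and (H2) hold for the following processes.
\begin{enumerate}
\item[(a)] A continuous centered stationary Gaussian process whose spectral density $f$ satisfies $\int(1+|\omega|)^{-p}f(\omega)^{-1}d\omega<\infty$ for some $p$.
\item[(b)] The process $X-\bE X_0$, where $X$ is a non-anticipating stationary solution of \eqref{SDE} with finite moments of all orders, $\sigma$ and $b$ have bounded continuous derivatives, and $0<\inf\sigma\le\sup\sigma<\infty$.
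\end{enumerate}
\end{proposition}

\begin{remark}
Case (a) includes the fractional Ornstein--Uhlenbeck process for every $H\in(0,1)$, for which $f(\omega)=c|\omega|^{1-2H}/(1+\omega^2)$. A solution as in (b) exists, for example, if $-C\le\sigma\,(b/\sigma)'\le-c<0$. The change of variable in the proof below reduces this to the dissipative equations with additive noise of \cite{Hai,GKN}.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Only (H2) needs proof. Take $\phi$ smooth; we may assume $|\e|\le1$.

(a) Let $F$ be the identity. Since $\int|\hat\phi|^2/f<\infty$, $\phi$ is in the Cameron--Martin space, and the bound holds with $\theta=1$.

(b) Let $F'=\sigma(F)$, $F(0)=0$ and $Z=F^{-1}(X)$. Centering changes $F$ only by a constant. By the chain rule for Young integrals,
\[
dZ=dB^H+a(Z)\,dt,\qquad a=(b/\sigma)\circ F,\qquad |a(z)|+|a'(z)|\le C(1+|z|).
\]
By Gronwall's inequality, the supremum and the $\frac12$-H\"older norm of $Z$ on $[0,1]$ have finite moments.

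The process $Z+\e\phi$ solves the same equation with $B^H$ replaced by $B^H+\int_0^\cdot k$, where $k=\e\phi'-a(Z+\e\phi)+a(Z)$ is adapted and supported in $[0,\delta]$. For some $\xi\in L^2$ not depending on $\e$, we have $\|k\|_\infty\le\xi|\e|$, and the $\frac12$-H\"older norm of $k$ is at most $\xi$. Fix $\beta\in(H-\frac12,\frac12)$. By interpolation, the $\beta$-H\"older norm of $k$ is at most $C\xi|\e|^{1-2\beta}$. Hence the fractional derivative
\[
u=\big(c_H\Gamma(H+\tfrac12)\big)^{-1}D_{0+}^{H-1/2}k
\]
is adapted and satisfies $|u_t|\le C\xi|\e|^{1-2\beta}(1+t)^{-H-1/2}$.

Adding $\int_0^\cdot u$ to $\mathsf W$ on $[0,\infty)$ adds $\int_0^\cdot k$ to $B^H$. Given $\mathcal F_0$, pathwise uniqueness shows that $Z$ and $Z+\e\phi$ are the same measurable function of $\mathsf W$ and of $\mathsf W+\int_0^\cdot u$, respectively. For an adapted drift, the law of the latter process has relative entropy at most $\frac12\bE\int u^2$ with respect to Wiener measure \cite[Proposition 1]{Leh}. Applying this conditionally on $\mathcal F_0$ and using Pinsker's inequality, we obtain (H2) with $\theta=1-2\beta$.
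\end{proof}

Under (H1), Lemma \ref{lem:norm} gives a constant $C_0>2\sqrt{R(0)}$ such that, w.o.p.,
\begin{equation}\label{norm}
\int_s^t\|Y(r)\|\,dr\le(C_0-1)(t-s)+t/N\qquad\text{for all }0\le s\le t .
\end{equation}
On this event every $L_N(t)$ is supported in $[-C_0,C_0]$.

\subsection{Transversality}

\begin{theorem}\label{thm:trans}
Assume (H1) and (H2). There is $\delta\in(0,1]$, and for each $q$ a constant $D$, with the following property for all large $N$. If $1\le k\le N$ and $A,B$ are $N\times k$ matrices with orthonormal columns that are measurable functions of $\{Y(t):t\notin(0,\delta)\}$, then
\[
\bP\big(s_{\min}(A^\intercal M(\delta,0)B)\le N^{-D}\big)\le N^{-q}.
\]
\end{theorem}

\begin{proof}
We add a perturbation so small that it hardly changes the law and acts linearly. The linear term is then handled by the column-distance argument for Gaussian matrices, as in \cite{SST}.

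Let $\delta$ be small, as specified below, and take $\phi$ from (H2). Let $W$ be independent of $Z$, with standard Gaussian entries that are independent up to the symmetry of the ensemble. Put $\e=N^{-D'}$ with $D'>6$, and
\[
\widetilde Z_{ij}=Z_{ij}+\e W_{ij}\phi .
\]
The laws of the arrays $\widetilde Z$ and $Z$ are within $CN^2\e^\theta$ in total variation, and the two arrays give the same $A$ and $B$. It therefore suffices to treat the propagator $\widetilde M$ built from $\widetilde Z$.

Condition on $Z$, and assume $\int_0^\delta\|Y\|\le C_0\delta$, which holds w.o.p. Let $\Sigma_{ij}(t)=F'(Z_{ij}(t))$, with an extra factor $\sqrt2$ on the diagonal if $\varrho=1$. Write $\odot$ for the entrywise product, and set $\e'=\e N^{-1/2}$ and
\[
\mathcal T(W)=\int_0^\delta\phi(t)\,M(t,0)^{-1}\big(\Sigma(t)\odot W\big)M(t,0)\,dt .
\]
The event $\mathcal E=\{\max|W_{ij}|\le N\}$ holds w.o.p. On it, $\e'\|\mathcal T(W)\|\le C\e N^{3/2}$, and the formulas of Taylor and Duhamel give, in operator norm,
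\[
\widetilde M(\delta,0)=M(\delta,0)\big(I+\e'\mathcal T(W)\big)+O(\e^2N^3).
\]
Complete $B$ to an orthogonal matrix $(B,B_\perp)$, and put $A'=M(\delta,0)^\intercal A$ and $\Xi=B_\perp^\intercal\mathcal T(W)B$. Then, on $\mathcal E$,
\begin{equation}\label{Q}
A^\intercal\widetilde M(\delta,0)B=Q\,\big(I+\e'B^\intercal\mathcal T(W)B\big)+O(\e^2N^3),\qquad Q=A'^\intercal(B+\e'B_\perp\Xi).
\end{equation}

We claim that the Gaussian matrix $\Xi$ has covariance at least $c^2I$. The entries of $\bar\Sigma=\int\phi\Sigma$ are bounded below by a positive constant, and
\[
\|\mathcal T(W)-\bar\Sigma\odot W\|_F\le C\delta\|W\|_F,
\]
with $C$ independent of $\delta$ and $\phi$. The map $W\mapsto B_\perp^\intercal(\bar\Sigma\odot W)B$ has a right inverse of bounded norm: send $V$ to the entrywise quotient of $B_\perp VB^\intercal+BV^\intercal B_\perp^\intercal$ by $\bar\Sigma$. This quotient is symmetric when $\varrho=1$. For small $\delta$, the map $W\mapsto\Xi$ therefore also has a right inverse of bounded norm, which proves the claim. We also take $\delta$ so small that $|A'n|\ge1/2$ for all unit vectors $n\in\bR^k$.

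Let $d_j$ be the distance from the $j$-th column of $Q$ to the span of the others. Choose a unit vector $n_j$ orthogonal to those other columns and depending only on them. Then
\[
d_j\ge|\langle n_j,Qe_j\rangle|=|Q^\intercal n_j| .
\]
If $|B_\perp^\intercal A'n_j|\le1/4$, then $|B^\intercal A'n_j|\ge\sqrt3/4$, so $d_j\ge1/4$ on $\mathcal E$ for large $N$. Otherwise, conditionally on the other columns of $\Xi$, the variable $\langle n_j,Qe_j\rangle$ is Gaussian with standard deviation at least $c\e'/4$. Since $s_{\min}(Q)\ge k^{-1/2}\min_jd_j$, we get
\[
\bP\big(\mathcal E,\ s_{\min}(Q)\le\e^{3/2}\,\big|\,Z\big)\le CN^2\e^{1/2}.
\]
The error in \eqref{Q} is $o(\e^{3/2})$. Taking $D'$ large and $D=2D'$ completes the proof.
\end{proof}

\section{High-dimensional limit on the whole time axis}\label{sec:limit}

\subsection{The limiting process}

For a compactly supported $\mu\in\mathbf P(\bR)$, let $q_\mu$ be its non-increasing quantile function on $[0,1]$, and set
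\[
\Gamma_\mu(x)=\int_0^xq_\mu,\qquad \dd(\mu,\mu')=\sup_{0\le x\le1}|\Gamma_\mu(x)-\Gamma_{\mu'}(x)| .
\]
The functions $\Gamma_\mu$ are concave, so $\dd$ metrizes weak convergence on measures supported in a fixed compact set. The function $\Gamma_{L_N(t)}$ is linear between the points $k/N$, and
\[
t\,\Gamma_{L_N(t)}(k/N)=N^{-1}\log\|\wedge^kM(t,0)\| .
\]
In particular,
\begin{equation}\label{lip}
\big|t\,\Gamma_{L_N(t)}-s\,\Gamma_{L_N(s)}\big|\le\int_s^t\|Y(r)\|\,dr .
\end{equation}

In a von Neumann algebra with a faithful normal tracial state $\tau$, let $y(t)$ be a semicircular process if $\varrho=1$ and a circular process if $\varrho=0$, with
\[
\tau\big(y(t)y(s)^*\big)=R(t-s),\qquad\tau\big(y(t)y(s)\big)=\varrho R(t-s).
\]
Its joint moments are given by Wick's formula restricted to non-crossing pairings. It is norm continuous, and $\|y(t)\|=2\sqrt{R(0)}$. Let $m(t,s)$ solve \eqref{system} with $y$ in place of $Y$. Let $\mu_t$ be the distribution of $t^{-1}\log|m(t,0)|$, and $\mu_0$ that of $(y(0)+y(0)^*)/2$.

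By Lemma \ref{lem:horn} and stationarity, $t\mapsto t\,\Gamma_{\mu_t}(x)$ is subadditive. So $\Gamma_{\mu_t}$ converges as $t\to\infty$. The limit is concave and $2\sqrt{R(0)}$-Lipschitz, hence equals $\Gamma_{\mu_\infty}$ for a probability measure $\mu_\infty$. This defines $(\mu_t)\in C([0,\infty],\mathbf P(\bR))$ for every continuous covariance $R$.

\subsection{Convergence up to logarithmic times}

Put $\chi_{t,\lambda}(x)=(1+e^{2t(x-\lambda)})^{-1}$. The next lemma combines Lindeberg's method \cite{Cha} with a Gaussian interpolation between dimensions of the kind used in \cite{BBvH}.

\begin{lemma}\label{lem:comp}
Assume (H1). There is a constant $C$, and for each $p\ge2$ a constant $C_p$, such that for $0<t\le\log N$ and $|\lambda|\le C_0$,
\[
\big\|\langle\chi_{t,\lambda},L_N(t)\rangle-\langle\chi_{t,\lambda},\mu_t\rangle\big\|_{L^p}\le C_pe^{Ct}N^{-1/2}.
\]
\end{lemma}

\begin{proof}
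The first term is $\Phi(Y)=\tr(I+e^{-2\lambda t}M(t,0)^\intercal M(t,0))^{-1}\in[0,1]$.

Fix one entry process $x$ and put $|x|_1=\int_0^t|x|$. Let $Y^{(a)}$ be obtained by replacing $x$ with $ax$, $a\in[0,1]$. Each derivative of $\Phi(Y^{(a)})$ in $a$ is a finite sum of integrals of normalized traces, and each trace contains a factor of rank at most two. So if $\int_0^t\|Y^{(0)}\|\le C_0t$ and $|x|_1\le\sqrt N$, then
\begin{equation}\label{der}
\big|\partial_a^n\Phi(Y^{(a)})\big|\le Ce^{Ct}N^{-1-n/2}|x|_1^n,\qquad n=1,2,3 .
\end{equation}
Both conditions hold w.o.p. The first does not involve $x$, and at $a=0$ the second is not needed.

By \eqref{der} with $n=1$, the martingale differences obtained by revealing the entry processes one at a time have $L^p$ norm at most $C_pe^{Ct}N^{-3/2}$. Burkholder's inequality gives $\|\Phi-\bE\Phi\|_{L^p}\le C_pe^{Ct}N^{-1/2}$.

Next, replace the entry processes one at a time by measurable Gaussian processes with covariance $R$. Lemma \ref{lem:norm} applies to all the intermediate matrices. Given $Y^{(0)}$, the Taylor terms of order at most two at $a=0$ have the same expectation for the old and the new entry. By \eqref{der}, each replacement changes $\bE\Phi$ by at most $Ce^{Ct}N^{-5/2}$. We may therefore assume that the entries are Gaussian. In that case Jensen's inequality and Gaussian concentration give $\bE\exp(q\int_0^t\|Y\|)\le e^{C_qt}$ for $t\le N$.

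Let $U_0$ be block diagonal with two independent copies of $Y^N$, let $U_1$ be an independent copy of $Y^{2N}$, and put $U_a=\sqrt{1-a}\,U_0+\sqrt a\,U_1$. Let $J=\mathrm{diag}(I_N,-I_N)$. For deterministic $A$ and $B$, a direct computation gives
\[
\bE\tr\big(U_0(s)AU_0(s')^\intercal B\big)-\bE\tr\big(U_1(s)AU_1(s')^\intercal B\big)
=R(s-s')\tr(JA)\tr(JB)+O\big(\|A\|\|B\|/N\big).
\]
Without the transposes, the same holds with $\varrho R$ in place of $R$. By Gaussian integration by parts, $\frac d{da}\bE\Phi(U_a)$ is a finite sum of integrals, over subsets of $[0,t]^2$, of the expectations of such right-hand sides. Here $A$ and $B$ are products of boundedly many factors, each a propagator of $U_a$, a transposed propagator, or the resolvent in $\Phi$.

Exchanging the two blocks preserves the law of $U_a$ and changes the sign of $J$, so $\bE\tr(JA)=0$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\tr(JA)\le Ce^{Ct}N^{-2}$, and likewise for $B$. Hence
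\[
|\bE\Phi(Y^{2N})-\bE\Phi(Y^N)|\le Ce^{Ct}/N .
\]
For fixed $t$, $\bE\Phi(Y^{2^jN})\to\langle\chi_{t,\lambda},\mu_t\rangle$ as $j\to\infty$. This is Voiculescu's theorem \cite{Voi}, after truncating the Dyson series of $M$ and approximating the resolvent by polynomials. Summing over $j$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:log}
Assume (H1). For all $K,\e>0$, w.o.p.,
\[
\sup_{0\le t\le K\log N}\dd\big(L_N(t),\mu_t\big)\le\e .
\]
\end{proposition}

\begin{remark}
Step 3 below is in the spirit of the avalanche principle of Goldstein and Schlag \cite{GS}, whose relation to curvature is discussed in \cite{Ore}. It needs no gap between singular values, and its constants do not depend on $N$. The cone of positive operators was used to prove multiplicative ergodic theorems in \cite{Kai,BHL}.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:log}]
\emph{Step 1: reduction.} On the event \eqref{norm}, for $t\le1$, the matrix $t^{-1}\log|M(t,0)|$ is within $Ct$ of the symmetric part of $t^{-1}\int_0^tY$. Let
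\[
\xi=\sup_{0<t\le t_0}\Big|t^{-1}\int_0^tX_r\,dr-X_0\Big| .
\]
By Lemma \ref{lem:max}, $\xi$ has finite moments, and $\bE\xi^2\to0$ as $t_0\to0$. The Hoffman--Wielandt inequality, used as in \cite{SYY}, gives
\[
\sup_{t\le t_0}\dd\big(L_N(t),L_N(0)\big)\le Ct_0+C\Big(N^{-2}\sum_{i,j}\xi_{ij}^2\Big)^{1/2}.
\]
For small $t_0$ the right-hand side is small w.o.p., so it suffices to consider $t\in[t_0,K\log N]$. By \eqref{norm}, \eqref{lip} and a union bound over a grid of mesh $1/N$, it suffices to treat an arbitrary deterministic sequence $t_N$ in this range. Passing to subsequences, we may assume that $t_N\to t\in[t_0,\infty]$ and that one of the next two steps applies to all $N$.

\emph{Step 2: $t_N\le c\log N$.} Choose $c\le1$ with $e^{Cc\log N}\le N^{1/4}$, where $C$ is from Lemma \ref{lem:comp}. Then, w.o.p.,
\[
|\langle\chi_{t_N,\lambda},L_N(t_N)-\mu_{t_N}\rangle|\le N^{-1/8}
\]
for all $\lambda$ in a grid of mesh $1/N$ in $[-C_0,C_0]$. Any sequence of probability measures on $[-C_0,C_0]$ satisfying these bounds converges to $\mu_t$. Indeed, if $t<\infty$, they determine on an interval the Stieltjes transform of the image of a limit point under $x\mapsto e^{2tx}$. If $t=\infty$, they determine its distribution function outside a countable set.

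\emph{Step 3: $c\log N\le t_N\le K\log N$.} Let $n=\lceil2K/c\rceil$ and $l=t_N/n$, so that $l\to\infty$ and $2l\le c\log N$. Below, $o(1)$ denotes a quantity that is w.o.p.\ smaller in absolute value than any given positive constant.

Consider the points $x_j=M(jl,0)^\intercal M(jl,0)$ of the cone in Lemma \ref{lem:cone}. By invariance of the metric,
\[
\dist(x_i,x_j)^2=\tr\big(\log|M(jl,il)|\big)^2,\qquad i<j .
\]
Put $\ell^2=\int x^2\mu_\infty(dx)$. Step 2 and stationarity give
\[
\dist(x_{j-1},x_j)=(\ell+o(1))\,l,\qquad\dist(x_{j-1},x_{j+1})=(2\ell+o(1))\,l .
\]
By \eqref{semi}, the distance $e_j$ from $x_j$ to the midpoint of $x_{j-1}$ and $x_{j+1}$ is $o(1)\,l$. Put $D_j=\dist(x_0,x_j)$. By \eqref{convex},
\[
D_{j+1}-D_j\ge D_j-D_{j-1}-2e_j,\qquad\text{so}\qquad D_n\ge nD_1-n^2\max_je_j=(\ell+o(1))\,t_N .
\]
Writing $q_N=q_{L_N(t_N)}$ and $q=q_{\mu_\infty}$, we have shown that $\int q_N^2\ge\int q^2+o(1)$.

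On the other hand, Lemma \ref{lem:horn} and Step 2, applied to the $n$ blocks, give $\Gamma_{L_N(t_N)}\le\Gamma_{\mu_\infty}+o(1)$, with equality at $x=1$. Since $q_N$ is bounded and non-increasing, integration by parts yields $\int q_N(q-q_N)\ge o(1)$. Therefore
\[
\int(q-q_N)^2=\int q^2-\int q_N^2-2\int q_N(q-q_N)\le o(1).
\]
As $\mu_{t_N}\to\mu_\infty$, the proof is complete.
\end{proof}

\subsection{Limit of the empirical distributions}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $\varrho\in\{0,1\}$. Then, almost surely,
\[
\lim_{N\to\infty}\ \sup_{t\in[0,\infty]}\dd\big(L_N(t),\mu_t\big)=0,
\]
and $L_N$ converges to $(\mu_t)$ in $C([0,\infty],\mathbf P(\bR))$. In particular, the empirical distribution of the Lyapunov exponents converges weakly to $\mu_\infty$ almost surely, and so does $L_N(t_N)$ for every sequence $t_N\to\infty$.
\end{theorem}

\begin{proof}
Take $\delta$ and $D$ from Theorem \ref{thm:trans} with $q=10$. Fix $\e\in(0,1)$, put $T=\e^{-1}(D+2)\log N$, and let $\vartheta$ be the time shift by $T$ on the path space of $Y$. For fixed $k$, set $g(s,t)=N^{-1}\log\|\wedge^kM(t,s)\|$ and
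\[
\Delta(i,j)=\sum_{l=i}^{j-1}g\big(lT,(l+1)T\big)-g(iT,jT),\qquad i<j .
\]
This array is stationary, non-negative and superadditive. For $i\ge1$, let
\[
\xi_i=\Delta(-i,1)-\Delta(-i,0)=g(-iT,0)+g(0,T)-g(-iT,T).
\]
Always $0\le\xi_i\le2\int_0^T\|Y\|$.

Let $A$ consist of the first $k$ right singular vectors of $M(T,\delta)$, and $B$ of the first $k$ left singular vectors of $M(0,-iT)$, chosen measurably. Computing the leading $k\times k$ minor of $M(T,-iT)$ in the singular bases, we find
\[
g(-iT,T)\ge g(\delta,T)+g(-iT,0)+N^{-1}\log|\det(A^\intercal M(\delta,0)B)| .
\]
Also $g(0,T)\le g(\delta,T)+C_0\delta$ w.o.p. By Theorem \ref{thm:trans}, $\xi_i\le(D+1)\log N$ outside an event of probability $2N^{-10}$. By Cauchy--Schwarz, for large $N$ and all $i$,
\begin{equation}\label{excess}
\bE\big(\xi_i-(D+1)\log N\big)_+\le N^{-4}.
\end{equation}

We now use Kingman's decomposition \cite{Kin}. Let $\xi$ be a weak limit point in $L^2$ of the Ces\`aro means of $(\xi_i)$. By convexity, $\xi$ also satisfies \eqref{excess}. Moreover,
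\[
\sum_{j=0}^{n-1}\xi_{i+j}\circ\vartheta^j=\Delta(-i,n)-\Delta(-i,0)\ge\Delta(0,n).
\]
Averaging over $i$ gives $\Delta(0,n)\le\sum_{j<n}\xi\circ\vartheta^j$. Apply Lemma \ref{lem:max} to $(\xi-(D+1)\log N)_+$ and take a union bound over $k$. With probability at least $1-N^{-3}$,
\begin{equation}\label{defect}
0\le\Delta(0,n)\le n(D+2)\log N=\e nT\qquad\text{for all }n\ge1\text{ and all }k .
\end{equation}

The variable $\zeta=\dd(L_N(T),\mu_\infty)$ is bounded in $L^2$, and it is at most $\e$ w.o.p.\ by Proposition \ref{prop:log}. Applying Lemma \ref{lem:max} to $(\zeta-\e)_+$, we get $\sup_nn^{-1}\sum_{j<n}\zeta\circ\vartheta^j\le2\e$ w.o.p. Together with \eqref{defect}, this gives
\[
\dd\big(L_N(nT),\mu_\infty\big)\le3\e\qquad\text{for all }n\ge1 .
\]
By \eqref{norm} and \eqref{lip}, $\dd(L_N(t),\mu_t)\le C\e$ for all $t\in[T/\e,\infty]$ when $N$ is large. Proposition \ref{prop:log} covers $t\le T/\e$. The exceptional events have total probability $O(N^{-3})$, so the Borel--Cantelli lemma concludes the proof.
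\end{proof}

\begin{remark}
No mixing assumption was used, so the covariance may have long memory. If $X$ is mixing, the Lyapunov exponents are non-random. The theorem gives no rate of convergence. It also does not cover the equation $dM=dB^H M$, whose coefficient is not a function of time.
\end{remark}

\section{Characterization of the limiting Lyapunov spectrum}\label{sec:formula}

In this section $R$ is any continuous covariance. For $\eta>0$ and $\lambda\in\bR$, consider the following equations for functions $v,w$ of $\omega\in\bR$:
\begin{equation}\label{dyson}
v=\frac{u}{u^2+|z|^2},\qquad w=\frac{\bar z}{u^2+|z|^2},\qquad
u=\eta+\nu*v,\qquad z=\lambda+i\omega-\varrho\,\nu*w .
\end{equation}

\begin{theorem}\label{thm:formula}
The system \eqref{dyson} has a unique bounded measurable solution $(v_{\eta,\lambda},w_{\eta,\lambda})$ with $v\ge0$. For all $\lambda_1<\lambda_2$,
\begin{equation}\label{formula}
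\int_{\lambda_1}^{\lambda_2}\mu_\infty\big((-\infty,\lambda]\big)\,d\lambda
=\lim_{\eta\downarrow0}\int_{\lambda_1}^{\lambda_2}\Big(\frac12+\frac1{2\pi}\int_\bR\re w_{\eta,\lambda}(\omega)\,d\omega\Big)d\lambda .
\end{equation}
The measure $\mu_\infty$ is symmetric.
\end{theorem}

\begin{remark}
Formula \eqref{formula} is a Thouless-type formula (compare \cite{KS}) for Girko's Hermitization \cite{Gir} of $\partial_t+\lambda-y(t)$. A Hermitization in the time variable is also used in \cite{WD}. Equations of the form \eqref{dyson} with bounded coefficients are studied in \cite{HRS}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
\emph{Step 1: the equation.} For a bounded $2\times2$ matrix function $G=(g_{ij}(\omega))$, put
\[
\mathcal H_0=\begin{pmatrix}\eta&-\lambda-i\omega\\ \lambda-i\omega&\eta\end{pmatrix},\qquad
\mathcal SG=\nu*\begin{pmatrix}g_{22}&-\varrho g_{21}\\-\varrho g_{12}&g_{11}\end{pmatrix}.
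\]
For $G=\left(\begin{smallmatrix}v&\bar w\\-w&v\end{smallmatrix}\right)$, the system \eqref{dyson} reads
\begin{equation}\label{mde}
G=(\mathcal H_0+\mathcal SG)^{-1}.
\end{equation}
The map $\mathcal S$ preserves positivity and has norm $R(0)$. For complex $\eta$ with $\re\eta>0$, the right-hand side of \eqref{mde} maps the set $\{G+G^*\ge0\}$ into itself and is bounded by $1/\re\eta$. It is a contraction if $(\re\eta)^2>R(0)$.

Start the iteration from any fixed element of this set. The iterates are holomorphic and locally bounded in $\eta$. By Vitali's theorem they converge for all $\re\eta>0$, to a limit that does not depend on the starting point. This gives existence, uniqueness and holomorphy. For $\eta>0$, starting from $0$ shows that the solution has the stated form. Note that $v$ and $\re w$ are $O(\omega^{-2})$. Uniqueness also gives $w(-\omega)=\overline{w(\omega)}$ and $w_{\eta,-\lambda}=-\overline{w_{\eta,\lambda}}$, so the symmetry of $\mu_\infty$ will follow from \eqref{formula}.

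\emph{Step 2: the Green kernel.} Let
\[
E_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad E_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
V(t)=\begin{pmatrix}y(t)-\lambda&0\\0&\lambda-y(t)^*\end{pmatrix}.
\]
For an interval $I$, put $V_I=1_IV$ and $\mathcal L_I=-\partial_t+\eta E_1+V_I$, acting on $L^2(\bR;L^2(\tau)^2)$. The operator $\mathcal L_IE_1-\eta$ is skew-adjoint. So $\mathcal K_I=\mathcal L_I^{-1}$ has norm at most $1/\eta$, and $E_1\mathcal K_I$ has non-negative real part. Let $K_I$ be the operator on $L^2(\bR;\mathbb C^2)$ obtained by applying $\tau$ to $\mathcal K_I$.

The kernel of $\mathcal K_\emptyset$ has norm $e^{-\eta|t-s|}$, and its jump across the diagonal is minus the identity. By the resolvent identity,
\[
\mathcal K_I-\mathcal K_\emptyset=-\mathcal K_\emptyset V_I\mathcal K_\emptyset+\mathcal K_\emptyset V_I\mathcal K_IV_I\mathcal K_\emptyset .
\]
Hence $\Tr(E_jK_I(t,s))$, $j=1,3$, is continuous in $(t,s)$. It is bounded uniformly in $I$, and locally uniformly in $\eta>0$ and $\lambda$. As the endpoints of $I$ tend to $\pm\infty$, we have $V_I\to V$ and $\mathcal K_I\to\mathcal K_\bR$ strongly, so these traces converge pointwise.

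By stationarity, $E_1K_\bR$ is a Fourier multiplier. We have $\mathcal L_\bR E_1=\mathcal H_0+\mathcal Y$, where $\mathcal Y=\left(\begin{smallmatrix}0&y\\-y^*&0\end{smallmatrix}\right)$, and $\tau(\mathcal YG\mathcal Y)=-\mathcal SG$ for every multiplier $G$. For large $\eta$, expand the inverse in a Neumann series, and group the non-crossing pairings according to the partner of the first $\mathcal Y$. This shows that the symbol of $E_1K_\bR$ solves \eqref{mde}. By holomorphy, it is the solution of Step 1 for all $\eta>0$. Therefore
\begin{equation}\label{diag}
\Tr\big(E_1K_\bR(0,0)\big)=\frac1\pi\int v\,d\omega,\qquad-\Tr\big(E_3K_\bR(0,0)\big)=\frac1\pi\int\re w\,d\omega .
\end{equation}

\emph{Step 3: a determinant.} Let $I=[0,T]$, and let $\mathcal M(t,s)$ be the propagator of $\dot f=(\eta E_1+V_I)f$, for $\eta\ge0$. Put $e=2^{-1/2}(1,1)^\intercal$ and $J=e^\intercal\mathcal M(T,0)e$. Along solutions,
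\[
\frac d{dt}\langle f,E_1f\rangle=2\eta\|f\|^2,\qquad\text{and}\qquad\langle f,E_1f\rangle\le\|e^\intercal f\|^2 .
\]
Hence $J^*J\ge1$. As the algebra is finite, $J$ is invertible. Define $\Psi_T(\eta,\lambda)=\tau(\log|J|)$.

For $\eta>0$,
\[
\mathcal K_I(t,s)=\mathcal M(t,s)\big(\Pi(s)-1_{t>s}\big),\qquad\Pi(s)=\mathcal M(s,0)\,eJ^{-1}e^\intercal\mathcal M(T,s),
\]
because this kernel solves the equation, has the correct jump, and decays as $t\to\pm\infty$. The identity $d\tau(\log|J|)=\re\tau(J^{-1}dJ)$ and Duhamel's formula now give
\begin{equation}\label{dPsi}
\partial_\eta\Psi_T=\int_0^T\re\Tr\big(E_1K_I(t,t)\big)dt\ge0,\qquad
\partial_\lambda\Psi_T=-\int_0^T\re\Tr\big(E_3K_I(t,t)\big)dt .
\end{equation}
The inequality holds because $E_1K_I$ has non-negative real part.

Put $h_\eta(\lambda)=\limsup_{T\to\infty}\Psi_T(\eta,\lambda)/T$. By Step 2 and stationarity, the derivatives in \eqref{dPsi}, divided by $T$, converge to the quantities in \eqref{diag}, with locally uniform bounds. Hence, in the integrated sense,
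\begin{equation}\label{dh}
\partial_\eta h_\eta=\frac1\pi\int v\,d\omega,\qquad\partial_\lambda h_\eta=\frac1\pi\int\re w\,d\omega\qquad(\eta>0).
\end{equation}

\emph{Step 4: $\eta\to0$.} At $\eta=0$ we have $\mathcal M(T,0)=\mathrm{diag}(n,(n^*)^{-1})$, where $n=e^{-\lambda T}m(T,0)$. Thus
\[
\Psi_T(0,\lambda)=\int\log\cosh\big(T(x-\lambda)\big)\mu_T(dx),\qquad h_0(\lambda)=\int|x-\lambda|\,\mu_\infty(dx).
\]
By \eqref{dPsi}, $h_\eta\ge h_0$.

For the opposite bound, let $\Lambda(A)=(\Tr\otimes\tau)(\log^+|A|)$. By Lemma \ref{lem:horn}, $\Lambda(AB)\le\Lambda(A)+\Lambda(B)$. Since $\Lambda$ vanishes on contractions, $\Psi_T\le\Lambda(\mathcal M(T,0))$. Stationarity then gives
\[
h_\eta(\lambda)\le T_0^{-1}\Lambda(\mathcal M(T_0,0))\qquad\text{for every }T_0>0 .
\]
As $\eta\to0$, the right-hand side tends to $\int|x-\lambda|\,\mu_{T_0}(dx)$. Letting $T_0\to\infty$ shows that $h_\eta\to h_0$. Since $h_0'(\lambda)=2\mu_\infty((-\infty,\lambda])-1$ almost everywhere, \eqref{formula} follows from \eqref{dh}.
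\end{proof}

\section{Properties of the limiting Lyapunov spectrum}\label{sec:prop}

Throughout this section $R(0)>0$, $\lambda>0$ and $0<\eta\le1$. Put
\[
r(\omega)=|\lambda+i\omega|,\qquad f(\omega)=\|G(\omega)\|=(u^2+|z|^2)^{-1/2}.
\]
From \eqref{dyson}, $f^2\,(\nu*v)\le v$. The Cauchy--Schwarz inequality then gives $f^2|\nu*(f\psi)|^2\le v\cdot\nu*(f^2|\psi|^2/v)$. Integrating and using the symmetry of $\nu$, we obtain
\begin{equation}\label{schur}
\|f\cdot\nu*(f\psi)\|_2\le\|\psi\|_2,\qquad\psi\in L^2(\bR).
\end{equation}
This inequality, and its use for $L^2$ bounds below, are adapted from \cite{AEK}.

\subsection{Slow and fast entries}

\begin{theorem}\label{thm:cross}
Let $\varrho\in\{0,1\}$.
\begin{enumerate}
\item[(a)] As $\alpha\to0$, the measure $\mu_\infty$ for the covariance $R(\alpha t)$ converges weakly to the semicircle law of radius $(1+\varrho)\sqrt{R(0)}$.
\item[(b)] Suppose that $R\in L^1(\bR)$ and $\kappa=\int R>0$. As $\alpha\to\infty$, the measure $\mu_\infty$ for the covariance $\alpha R(\alpha t)$ converges weakly to the uniform law on $[-(1+\varrho)\kappa/2,\,(1+\varrho)\kappa/2]$.
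\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ now denote the spectral measure of the rescaled covariance, and $|\nu|$ its mass. In (a), $\nu\to R(0)\delta_0$ weakly. In (b), $|\nu|=\alpha R(0)$, and $\nu$ has the uniformly bounded density $\hat R(\omega/\alpha)/2\pi$.

\emph{Step 1: a bound uniform in $\eta$ and $\alpha$.} Constants in this step depend only on $R$ and, locally uniformly, on $\lambda>0$. From \eqref{mde}, $rf\le1+f\,(\nu*f)$. Hence, for $\theta>0$,
\begin{equation}\label{level}
(r-\theta|\nu|)f\le1+f\cdot\nu*(f1_{f>\theta}).
\end{equation}
Put $\Omega=\sqrt{8|\nu|}$ and $S=\|f1_{|\omega|>\Omega}\|_2<\infty$. By \eqref{schur}, the last term in \eqref{level} has $L^2$ norm at most
\[
|\{f>\theta\}|^{1/2}\le\sqrt{2\Omega}+S/\theta .
\]
Take $\theta=\Omega/(2|\nu|)$ and restrict \eqref{level} to $|\omega|>\Omega$. This gives $S\le C\Omega^{-1/2}+S/2$, so $S\le C$.

In case (a), \eqref{level} with $\theta=\lambda/(2|\nu|)$ now gives $\|f\|_2\le C$. In case (b), the density of $\nu$ is at least $\kappa/4\pi$ on $[-2\Omega,2\Omega]$ for large $\alpha$. Using \eqref{schur} with $\psi=f1_{|\omega|\le\Omega}$, we get $(\kappa/4\pi)\|\psi\|_2^4\le\|\psi\|_2^2$. So again $\|f\|_2\le C$.

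Let $G^0$ be the inverse of $\mathcal H_0$ at $\eta=0$. It corresponds to $v=0$ and $w^0=(\lambda+i\omega)^{-1}$. Put $g=\|G-G^0\|$, so that $\|g\|_2\le C$. The function $\nu*w^0$ is the Laplace transform of the rescaled covariance at $\lambda+i\omega$, hence is uniformly bounded. Since $G-G^0=-G(\eta+\mathcal SG)G^0$,
\begin{equation}\label{gbound}
g\le fr^{-1}(C+\nu*g).
\end{equation}
In case (a), Cauchy--Schwarz gives $\|g\|_1\le C$. In case (b), $\nu*g\le C\|g\|_1<\infty$. Splitting the integral at $|\omega|=\Omega'$ gives
\[
\|g\|_1\le C\Omega'^{1/2}+C\Omega'^{-1/2}(1+\|g\|_1),
\]
so $\|g\|_1\le C$ on choosing $\Omega'$ large. As $v\le g$, \eqref{dh} yields in both cases
\begin{equation}\label{wegner}
0\le h_\eta(\lambda)-h_0(\lambda)\le C\eta .
\end{equation}
In \eqref{formula} with $0<\lambda_1<\lambda_2$, we may therefore take the limit in $\alpha$ before the limit in $\eta$. By symmetry, this identifies the weak limit of $\mu_\infty$.

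\emph{Step 2: case (a).} For fixed $\eta$, $G$ converges to the solution of \eqref{mde} with $\nu=R(0)\delta_0$. For large $\eta$ this follows from the contraction property, and for all $\eta$ from Vitali's theorem. Also $|\re w|\le C_\eta(1+\omega^2)^{-1}$. So $\mu_\infty$ converges to the measure associated with the constant covariance, which we normalize to $1$.

If $\varrho=1$, then $m(t,0)=e^{ty}$ and every $\mu_t$ is the semicircle law of radius $2$. If $\varrho=0$, then $(u-\eta)(u^2+r^2)=u$, so $u^2+r^2\to\max(1,r^2)$ as $\eta\to0$. By \eqref{formula}, the distribution function on $(0,1)$ is
\[
\tfrac12+\tfrac1\pi\big(\lambda\sqrt{1-\lambda^2}+\arcsin\lambda\big),
\]
which is that of the semicircle law of radius $1$.

\emph{Step 3: case (b).} Fix $\eta$ and $\lambda$. By Step 1, $\mathcal SG$ is uniformly bounded, so \eqref{gbound} gives $g\le C_\eta(1+\omega^2)^{-1}$. The density of $\nu$ tends to $\kappa/2\pi$, and
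\[
\nu*w^0\to\frac\kappa2=\frac\kappa{2\pi}\int\re w^0
\]
pointwise. Take a subsequence along which $\int(G-G^0)\,d\omega$ converges. Then $u$ and $z-i\omega$ converge pointwise to constants $u_*$ and $z_*$, and $z_*$ is real because $w(-\omega)=\overline{w(\omega)}$. With $s=(u_*^2+z_*^2)^{1/2}$, dominated convergence in \eqref{dyson} gives
\[
\frac{u_*}s\Big(s-\frac\kappa2\Big)=\eta,\qquad
\frac1\pi\int\re w\,d\omega\to\frac{z_*}s=\frac\lambda{s+\varrho\kappa/2}.
\]
The first identity shows that $s>\kappa/2$, so $z_*/s\le\min\{1,2\lambda/((1+\varrho)\kappa)\}$. It also shows that either $u_*/s\le\sqrt\eta$ or $s-\kappa/2\le\sqrt\eta$. So equality holds up to $O(\sqrt\eta)$, whatever the subsequence. Inserting this in \eqref{formula} gives the uniform law.
\end{proof}

\subsection{The top exponent in the non-symmetric case}

Let $-\lambda_*^2$ be the bottom of the spectrum of $-d^2/dt^2-R(t)$ on $L^2(\bR)$. In Fourier variables,
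\begin{equation}\label{lstar}
\lambda_*^2=\sup_{\|\psi\|_2=1}\Big\{\langle\psi,\nu*\psi\rangle-\int\omega^2|\psi|^2d\omega\Big\}.
\end{equation}
The supremum is non-negative, as one sees by taking $\psi\ge0$ concentrated near $0$. We choose $\lambda_*\ge0$.

\begin{theorem}\label{thm:top}
Assume (H1) and (H2), and let $\varrho=0$. Then $\lambda_*$ is the largest point of the support of $\mu_\infty$, and $\gamma_1^N\to\lambda_*$ in probability.
\end{theorem}

\begin{remark}
With probability tending to one, the system $\dot x=(Y^N(t)-\lambda)x$ is therefore exponentially stable if $\lambda>\lambda_*$, and has a positive fraction of unstable directions if $\lambda<\lambda_*$. Formulas of this kind arise in mean-field theory \cite{SCS,FGMSA}, where $N\to\infty$ is taken before $t\to\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:top}]
\emph{Lower bound.} If $\lambda_*=0$, the symmetry of $\mu_\infty$ shows that its support meets $[\lambda_*,\infty)$. Otherwise, let $0<\lambda_1<\lambda_2<\lambda_*$. Choose a bounded, compactly supported unit vector $\psi$ for which the expression in \eqref{lstar} is at least $\lambda_2^2+c$, with $c>0$. By \eqref{schur},
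\[
\langle\psi,\nu*\psi\rangle\le\|\psi/f\|_2^2=\int(u^2+\lambda^2+\omega^2)|\psi|^2d\omega .
\]
So $\int u^2|\psi|^2\ge c$ for $\lambda\in[\lambda_1,\lambda_2]$. Also $v\le1/(2\lambda)$, so $u$ is uniformly bounded. Hence
\[
1-\frac1\pi\int\re w\,d\omega=\frac1\pi\int\frac{\lambda u^2}{r^2(r^2+u^2)}\,d\omega\ge c'>0,
\]
uniformly in $\eta$ and in these $\lambda$. By \eqref{formula}, $\mu_\infty((\lambda_1,\infty))>0$. In both cases the support meets $[\lambda_*,\infty)$, and Theorem \ref{thm:main} gives $\liminf\gamma_1^N\ge\lambda_*$ almost surely.

\emph{Upper bound.} Let $\lambda>\lambda_*$. Write $m(t,0)=\sum_nm_n(t)$, where $m_0=1$ and $m_{n+1}(t)=\int_0^ty(s)m_n(s)\,ds$, and put
\[
k_n(\omega)=\Big\|\int_0^\infty e^{-(\lambda+i\omega)t}m_n(t)\,dt\Big\|_{L^2(\tau)}^2 .
\]
Since $y$ is circular, only the nested pairing contributes to $\tau(m_n(s)^*m_n(t))$. So $k_0=r^{-2}$ and $k_{n+1}=r^{-2}\,\nu*k_n$.

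As a quadratic form, convolution with $\nu$ is bounded both by $\omega^2+\lambda_*^2$ and by $R(0)$. A suitable convex combination of these bounds is at most $\beta r^2$, with $\beta<1$. The operator $\mathcal B\psi=r^{-1}\,\nu*(r^{-1}\psi)$ is self-adjoint and preserves positivity, so $\|\mathcal B\|\le\beta$. By Plancherel's theorem,
\[
2\pi\int_0^\infty e^{-2\lambda t}\|m_n(t)\|_{L^2(\tau)}^2dt=\int k_n\,d\omega=\langle r^{-1},\mathcal B^nr^{-1}\rangle\le C\beta^n .
\]
The element $m_n(t)$ lies in the $n$-th homogeneous Wigner chaos, where the Haagerup--Bo\.zejko inequality $\|x\|\le(n+1)\|x\|_{L^2(\tau)}$ holds \cite{BS}. Summing over $n$ shows that $e^{-\lambda t}\|m(t,0)\|$ is square integrable. So $\|m(T,0)\|<e^{\lambda T}$ for some $T>0$.

Divide $[0,T]$ into $n$ equal intervals $I_j$. On the event \eqref{norm}, for $N\ge n$, $M(T,0)$ is within $C/n$ of the ordered product of the matrices $I+\int_{I_j}Y$. The same approximation holds for $m(T,0)$. By Lemma \ref{lem:strong}, $\bP(\|M(T,0)\|>e^{\lambda T})\to0$. Now $T^{-1}\log\|M(T,0)\|$ is bounded in $L^2$, so submultiplicativity and the ergodic theorem give
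\[
\bE(\gamma_1^N-\lambda)_+\le\bE\big(T^{-1}\log\|M(T,0)\|-\lambda\big)_+\to0 .
\]
This proves the convergence of $\gamma_1^N$. By Theorem \ref{thm:main}, it also shows that $\mu_\infty((\lambda_*,\infty))=0$.
\end{proof}

\begin{remark}
We have not proved that $\gamma_1^N$ converges to the edge of $\mu_\infty$ in the symmetric case.
\end{remark}

\appendix
\section{Preliminaries on matrices and stationary processes}\label{sec:app}

The first lemma is the classical maximal ergodic theorem. It does not require ergodicity.

\begin{lemma}\label{lem:max}
Let $\xi\ge0$ be a stationary sequence or a measurable stationary process, and let $\xi^*$ be the supremum of its averages over time intervals starting at $0$. Then $\bP(\xi^*>a)\le\bE\xi_0/a$ for $a>0$, and $\|\xi^*\|_{L^p}\le\frac p{p-1}\|\xi_0\|_{L^p}$ for $p>1$.
\end{lemma}

\begin{lemma}\label{lem:norm}
Let the entries of $\sqrt N\,Y$ be centered stationary processes, either independent or independent up to symmetry, whose moments of each order are bounded uniformly. There is $C_0$, depending only on the bound for the fourth moments, such that $\|Y(0)\|$ is bounded in $L^2$ and \eqref{norm} holds w.o.p.
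\end{lemma}

\begin{proof}
Truncate the entries of $\sqrt N\,Y(0)$ at $N^{1/10}$ and recenter them. The discarded part has expected squared Frobenius norm $O(N^{-q})$ for every $q$. The expected norm of the remaining part is bounded, by Lata{\l}a's theorem \cite{Lat} applied to each triangle. By Talagrand's inequality for convex Lipschitz functions, that norm has sub-Gaussian fluctuations of size $O(N^{-2/5})$. So $\bE(\|Y(0)\|-C_0+1)_+^2=O(N^{-q})$ for a suitable $C_0$. Now apply Lemma \ref{lem:max} to $(\|Y(t)\|-C_0+1)_+$ with $a=1/N$.
\end{proof}

The next lemma is Horn's inequality, in the form given in \cite[Theorem 4.2]{FK}.

\begin{lemma}\label{lem:horn}
For an invertible element $A$ of a von Neumann algebra with a faithful normal tracial state, let $\Gamma_A$ be the function $\Gamma$ associated with the distribution of $\log|A|$. Then $\Gamma_{AB}\le\Gamma_A+\Gamma_B$ on $[0,1]$, with equality at $1$. Consequently the trace of $\log^+|A|$, which equals $\max\Gamma_A$, is subadditive. By approximation, the last assertion holds for non-invertible elements too.
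\end{lemma}

The following facts are in \cite[Chapter 6]{Bha}.

\begin{lemma}\label{lem:cone}
The formula $\dist(A,B)=\frac12\big(\tr\log^2(A^{-1/2}BA^{-1/2})\big)^{1/2}$ defines a metric on positive definite matrices, invariant under $A\mapsto S^\intercal AS$ for invertible $S$. Any $A$ and $B$ have a midpoint $A\#B$, and for every positive definite $P$,
\begin{equation}\label{semi}
\dist(P,A\#B)^2\le\tfrac12\dist(P,A)^2+\tfrac12\dist(P,B)^2-\tfrac14\dist(A,B)^2 .
\end{equation}
Together with the triangle inequality, this gives
\begin{equation}\label{convex}
\dist(P,A\#B)\le\tfrac12\dist(P,A)+\tfrac12\dist(P,B).
\end{equation}
\end{lemma}

The last lemma is used only in Theorem \ref{thm:top}.

\begin{lemma}\label{lem:strong}
Let $Y_1,\dots,Y_n$ be real $N\times N$ matrices such that the vectors $\sqrt N\,((Y_l)_{ij})_{l\le n}$, $1\le i,j\le N$, are independent copies of a fixed centered vector with finite moments of all orders. Let $y_1,\dots,y_n$ be a circular family with the same covariance. For every non-commutative polynomial $p$ and every $\e>0$,
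\[
\bP\big(\|p(Y_l,Y_l^\intercal)\|>\|p(y_l,y_l^*)\|+\e\big)\to0 .
\]
\end{lemma}

\begin{proof}
By the linearization theorem of \cite{HT}, it suffices to prove the following for each self-adjoint pencil $a_0\otimes I+\sum_l(a_l\otimes Y_l+a_l^*\otimes Y_l^\intercal)$: with probability tending to one, its spectrum lies in any given neighborhood of the spectrum of the free pencil. For Gaussian entries, the $Y_l$ are linear combinations of independent symmetric and antisymmetric Gaussian matrices, and this is proved in \cite{Sch}.

In general, truncate as in Lemma \ref{lem:norm}; this changes the covariance by $o(1)$. The centered pencil is then a sum of independent matrices of norm $O(N^{-2/5})$. Its expected square is bounded, and its matrix elements between unit vectors have variance $O(1/N)$. Under these conditions, the spectrum universality theorem of \cite{BvH} shows that the Hausdorff distance between the spectrum of the pencil and that of the Gaussian matrix with the same mean and covariance tends to zero in probability.
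\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger, Quadratic vector equations on complex upper half-plane, \emph{Mem. Amer. Math. Soc.} 261 (2019).
\bibitem{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023).
\bibitem{Bha} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.
\bibitem{BS} P. Biane and R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, \emph{Probab. Theory Related Fields} 112 (1998).
\bibitem{BHL} L. Bowen, B. Hayes and Y. Lin, A multiplicative ergodic theorem for von Neumann algebra valued cocycles, \emph{Comm. Math. Phys.} 384 (2021).
\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).
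\bibitem{Cha} S. Chatterjee, A generalization of the Lindeberg principle, \emph{Ann. Probab.} 34 (2006).
\bibitem{Cla} D. G. Clark, Lyapunov spectrum of random neural networks, arXiv:2610.12426.
\bibitem{FK} T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, \emph{Pacific J. Math.} 123 (1986).
\bibitem{FGMSA} F. Ferraro, C. Grilletta, A. Maritan, S. Suweis and S. Azaele, Exact solution of dynamical mean-field theory for a linear system with annealed disorder, \emph{J. Stat. Mech.} (2025).
\bibitem{GKN} M. Garrido-Atienza, P. Kloeden and A. Neuenkirch, Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion, \emph{Appl. Math. Optim.} 60 (2009).
\bibitem{Gir} V. Girko, Circular law, \emph{Theory Probab. Appl.} 29 (1985).
\bibitem{GS} M. Goldstein and W. Schlag, H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions, \emph{Ann. of Math.} 154 (2001).
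\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005).
\bibitem{Hai} M. Hairer, Ergodicity of stochastic differential equations driven by fractional Brownian motion, \emph{Ann. Probab.} 33 (2005).
\bibitem{HJ} B. Hanin and T. Jiang, Global universality of singular values in products of many large random matrices, preprint, 2025.
\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, \emph{Int. Math. Res. Not.} (2007).
\bibitem{IN} M. Isopi and C. M. Newman, The triangle law for Lyapunov exponents of large random matrices, \emph{Comm. Math. Phys.} 143 (1992).
\bibitem{JPP} A. Jaramillo, J. C. Pardo and J. L. P\'erez, Convergence of the empirical spectral distribution of Gaussian matrix-valued processes, \emph{Electron. J. Probab.} 24 (2019).
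\bibitem{Kai} V. Kaimanovich, Lyapunov exponents, symmetric spaces, and a multiplicative ergodic theorem for semisimple Lie groups, \emph{J. Soviet Math.} 47 (1989).
\bibitem{Kar} V. Kargin, Lyapunov exponents of free operators, \emph{J. Funct. Anal.} 255 (2008).
\bibitem{Kin} J. F. C. Kingman, The ergodic theory of subadditive stochastic processes, \emph{J. Roy. Statist. Soc. B} 30 (1968).
\bibitem{KS} S. Kotani and B. Simon, Stochastic Schr\"odinger operators and Jacobi matrices on the strip, \emph{Comm. Math. Phys.} 119 (1988).
\bibitem{Lat} R. Lata{\l}a, Some estimates of norms of random matrices, \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{Leh} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{New} C. M. Newman, The distribution of Lyapunov exponents: exact results for random matrices, \emph{Comm. Math. Phys.} 103 (1986).
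\bibitem{Ore} E. Oreg\'on-Reyes, The avalanche principle and negative curvature, \emph{Math. Z.} 294 (2020).
\bibitem{PPP} J. C. Pardo, J. L. P\'erez and V. P\'erez-Abreu, A random matrix approximation for the non-commutative fractional Brownian motion, \emph{J. Theoret. Probab.} 29 (2016).
\bibitem{Rue} D. Ruelle, Large volume limit of the distribution of characteristic exponents in turbulence, \emph{Comm. Math. Phys.} 87 (1982).
\bibitem{SST} A. Sankar, D. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, \emph{SIAM J. Matrix Anal. Appl.} 28 (2006).
\bibitem{Sch} H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, \emph{Probab. Theory Related Fields} 131 (2005).
\bibitem{SCS} H. Sompolinsky, A. Crisanti and H.-J. Sommers, Chaos in random neural networks, \emph{Phys. Rev. Lett.} 61 (1988).
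\bibitem{SYY} J. Song, J. Yao and W. Yuan, Eigenvalue distributions of high-dimensional matrix processes driven by fractional Brownian motion, arXiv:2001.09552.
\bibitem{Voi} D. Voiculescu, Limit laws for random matrices and free products, \emph{Invent. Math.} 104 (1991).
\bibitem{WD} H. A. Wang and W. P. Dai, Full Lyapunov spectra of random neural networks, Part I: finite-time and asymptotic theory, arXiv:2610.14922.
\end{thebibliography}

\end{document}
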